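# Strategic Depth: How Many Levels of Reasoning a Network of Non-Strategic Modules Can Express

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural model of play in normal-form games says something about depth of reasoning only if we can bound the reasoning hidden in its learned parts. ElementaryNet gives such a bound at the bottom of the level-$k$ hierarchy, by letting each of its modules see one linear combination of the players' utilities. We give the exact bound at every level, for every acyclic network of such modules. A simple rule assigns each architecture a *strategic depth*. Up to this depth, the architecture represents quantal level-$k$ play exactly. Beyond it, no network that passes a fixed number of features per action between modules is a level-$k$ model, whatever the level-0 behavior. On suitable large games, such a network is at total variation distance nearly 1 from standard level-$k$ play. In particular, $L$ layers of elementary modules can express $\lfloor(3L-1)/2\rfloor$ levels and no more, regardless of their width. If each layer after the first uses only the players' untransformed utilities, the limit is $L$.

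## 1 Introduction

Play in unrepeated games is often summarized by a depth of reasoning. Level-0 agents follow some non-strategic rule, level-1 agents respond to them, and so on (Stahl and Wilson 1994; Nagel 1995; Camerer, Ho, and Chong 2004). Much work designs games in which these levels can be told apart (e.g., Kneeland 2015; Zhang and Sarkar 2026). Meanwhile, the most accurate predictors replace parts of the iterative model with neural networks (Hartford, Wright, and Leyton-Brown 2016; Zhu et al. 2024). A learned part may do some reasoning of its own, so the nominal number of levels in such a model need not be the number it expresses.

d'Eon et al. (2025) showed that this happens in GameNet, whose level-0 network can compute a strategic response. Their remedy, ElementaryNet, builds on the elementary models of Wright and Leyton-Brown (2020). Each of its modules sees a single "potential" for each outcome, and a mixture of such modules is provably non-strategic.

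This guarantee draws one line, between non-strategic and strategic behavior. It does not apply once one learned module reads the output of another. Can a shallow stack of non-strategic modules then imitate arbitrarily deep reasoning? Or is each level out of reach of flexible models built for the level below? Can we read the answer from the architecture? We resolve these questions in three steps.

First, in Section 3, we define networks of modules and show that counting layers gives the wrong answer: three elementary modules can compute four levels.

Second, in Section 4, we define the strategic depth of an architecture and prove our main theorem, that it is exactly the number of levels the architecture can express. The impossibility half places no limit on the computation inside a module. It rules out exact representation for every level-0 model. For the standard uniform level-0 model, it also rules out any nontrivial approximation.

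Third, in Section 5, we compute the depth of layered architectures. This shows how to replace every layer of an iterative model with a neural network while keeping a guarantee on its depth of reasoning.

Our impossibility proof uses communication complexity. That tool has been applied to solution concepts (Conitzer and Sandholm 2004) and to the depth of sequence models (Chen, Peng, and Wu 2024; Zubić et al. 2026). The closest techniques are the round hierarchies for pointer jumping (Nisan and Wigderson 1993; Viola and Wigderson 2009). From Viola and Wigderson we take the idea of eliminating a round by passing to many instances at once.

Their bounds do not suffice here, because a whole table of pointers is about as cheap to send as one mixed strategy. We need a bound that is superlinear in the number of actions, against many simultaneous speakers, for a function that quantal response computes. To get it, we combine their idea with box arguments (Babai, Nisan, and Szegedy 1992) and the small-ball method (Koltchinskii and Mendelson 2015).

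## 2 Preliminaries

A two-player game $G$ has finite action sets $A_1,A_2$ and utility functions $u=(u_1,u_2)$, with matrices $U^1,U^2$. A *behavior* of player $i$ is a distribution over $A_i$, and a *behavioral model* assigns a behavior to every game. We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. Total variation distance is
$$\mathrm{TV}(x,y)=1-\sum_a\min\{x(a),y(a)\}.$$

### 2.1 Iterative Behavioral Models

Fix a precision $\lambda>0$. The *quantal best response* of player $i$ to a behavior $y$ is $QBR_i(y)(a)\propto\exp(\lambda u_i(a,y))$.

**Definition 2.1.** An *anchor* is any pair $(f_1^0,f_2^0)$ of behavioral models. Given an anchor, let $f_i^t(G)=QBR_i(f_{-i}^{t-1}(G))$. We call $f_1^k$ a *level-$k$ model*. When the anchor is uniform play, we denote it by $q^k$.

The anchor may itself be strategic. Thus every level-$k$ model is also a level-$(k-1)$ model. Likewise, any selection of logit quantal response equilibria (McKelvey and Palfrey 1995) gives a level-$k$ model for every $k$.

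In *quantal cognitive hierarchy* (QCH) with level distribution $D$, level $t$ instead responds to the mixture of all lower levels, with weights proportional to $D$. The QCH prediction is the $D$-weighted average of all levels.

### 2.2 ElementaryNet

A *potential* is a linear function $\varphi:\mathbb R^2\to\mathbb R$. Applying it to the utility pair of every outcome gives a *potential matrix*. We write $\varphi_i$ for the potential that returns player $i$'s utility.

ElementaryNet is a convex combination of behavioral models, each a function of one potential matrix. It can represent $q^1$, which depends only on $U^1$. It cannot represent quantal best response to any model whose modal action is the dominant one whenever the margin of dominance is large enough (Wright and Leyton-Brown 2020; d'Eon et al. 2025). In particular, it is never a level-2 model. Our proofs do not use this result.

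## 3 Stacked Elementary Modules Can Gain Levels

### 3.1 Networks of Modules

**Definition 3.1.** An *architecture* is a finite directed acyclic graph. Each vertex $v$, called a *module*, has a finite set $\Psi_v$ of potentials. A module is *elementary* if it has exactly one. We write $v'\prec v$ if $v'$ is a proper ancestor of $v$.

A *network* with this architecture specifies, for each game size, a Borel *response function* $h_v$ for each module. Module $v$ applies $h_v$ to its potential matrices and to the messages of all its proper ancestors. The result is its *message* $m_v$, a real vector. Response functions of sinks take values in the set of behaviors of player 1. The network predicts a fixed convex combination $f(G)=\sum_{v\text{ sink}}w_vm_v$.

ElementaryNet is the case of elementary modules and no edges. GameNet's feature layers form one module with potentials $\{\varphi_1,\varphi_2\}$.

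Some limit on messages is needed. Otherwise a module could forward its whole matrix, or pack it into the digits of one real number. We consider two limits.

**Definition 3.2.** A network is *regular* if there is a constant $C$ such that, on games with at most $n$ actions per player:

1. every message has at most $Cn$ coordinates; and
2. for every $B\ge1$, on inputs with entries in $[-B,B]$, every $h_v$ is bounded by $C(nB)^C$ and is $C(nB)^C$-Lipschitz in the maximum norm.

A network *uses $b(n)$ bits* if, on $n\times n$ games, every $h_v$ takes at most $2^{b(n)}$ values.

Any fixed composition of channel-wise affine maps, ReLUs, pooling, products and softmaxes satisfies condition 2, whatever its size and weights. Condition 1 says that modules exchange a fixed number of features per action, as the levels of QCH do. Hidden units inside a module may still be full matrices.

**Lemma 3.3.** *Let $f$ be regular and let $C'$ be a constant. Some network with the same architecture uses $O(n\log n)$ bits and is within $n^{-C'}$ of $f$ in $\ell_1$ on all $n\times n$ games with utilities in $[-n^{C'},n^{C'}]$.*

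*Proof.* By induction along the graph, all potentials and messages on these games are bounded by some $B=\mathrm{poly}(n)$. Round the output of each non-sink to a grid of mesh $\tau$ in the cube of radius $B$. Round the output of each sink to a $\tau$-net of the simplex. Each module multiplies the accumulated error by at most $\mathrm{poly}(n)$ and adds at most $\tau$. So $\tau=1/\mathrm{poly}(n)$ suffices. ∎

### 3.2 Three Modules Compute Four Levels

**Example 3.4.** Take a chain of three elementary modules with potentials $\varphi_2$, $\varphi_1+\varphi_2$ and $\varphi_1$. Let $x_0$ be uniform over rows, and let $x_t$ be the quantal best response to $x_{t-1}$.

1. The first module computes $x_1$ from $U^2$. It sends $x_1$ and $U^2x_1$.
2. The second subtracts $U^2x_1$ from $(U^1+U^2)x_1$, which gives $U^1x_1$ and hence $x_2$. It sends $x_2$ and $(U^1+U^2)^\top x_2$.
3. The third subtracts $(U^1)^\top x_2$, which gives $(U^2)^\top x_2$ and hence $x_3$. It then uses $U^1$ again to compute $x_4=q^4(G)$.

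All three potentials belong to the fixed set used by d'Eon et al.

## 4 The Strategic Depth of an Architecture

### 4.1 Strategic Depth

In Example 3.4, a step is completed once the modules that know the previous step can jointly reconstruct the utility of the player who responds. We make this into a definition.

**Definition 4.1.** Fix $k\ge1$. The *mover* at step $t$ is $i_t=1$ if $k-t$ is even, and $i_t=2$ otherwise. Let $S_0$ be the set of all modules. For $t=1,\dots,k$, let
$$\Psi_t(v)=\bigcup_{v'\preceq v,\ v'\in S_{t-1}}\Psi_{v'},\qquad S_t=\{v:\varphi_{i_t}\in\operatorname{span}\Psi_t(v)\}.$$
The architecture *reaches level $k$* if $S_k\ne\emptyset$. Its *strategic depth* is the supremum of the levels it reaches, or 0 if there are none.

Each $S_t$ is closed under taking descendants. A member of $S_t$ is, or descends from, a member of $S_{t-1}$, so $S_t\subseteq S_{t-1}$.

**Theorem 4.2.** *Fix $k\ge1$ and an architecture with $P$ modules, and let $c=\frac12(4P)^{-k}$.*

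*(a) If the architecture reaches level $k$, then some regular network with this architecture equals $q^k$ on every game.*

*If it does not reach level $k$, then networks with this architecture satisfy the following.*

*(b) No regular network is a level-$k$ model, for any anchor. This holds even on the class of games with utilities in $[-1,1]$.*

*(c) For every $\varepsilon\in(0,1)$ there are distributions $\mathcal D_n$ over $n\times n$ games, defined for all large multiples $n$ of $2^{kP}$, whose utilities are bounded by a polynomial in $n$. For every network $f$ that is regular or uses $O(n^{1+c})$ bits,*
$$\Pr_{G\sim\mathcal D_n}\big[\mathrm{TV}(f(G),q^k(G))\ge1-\varepsilon\big]\longrightarrow1 .$$

The distributions depend on the graph and the potentials, but not on the response functions. Since $q^k$ is a level-$(k-1)$ model, parts (a) and (b) imply that an architecture reaches every level up to its depth.

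*Proof of (a).* Let $x_t$ be the level-$t$ behavior of player $i_t$ under the uniform anchor. For a potential $\varphi$, let $V_t(\varphi)$ list the expected potential of each action of $i_t$ against $x_{t-1}$. This vector is linear in $\varphi$, and $x_t=\operatorname{softmax}(\lambda V_t(\varphi_{i_t}))$.

Each non-sink $v$ sends $V_t(\varphi)$ for every $\varphi\in\Psi_v$ and every $t\le k$ with $v\in S_{t-1}$. To see that this is possible, we show that every $v\in S_t$ can compute $x_t$, by induction along the graph and then on $t$. The case $t=0$ is clear. For $t\ge1$, module $v$ lies in $S_{t-1}$, so it has $x_{t-1}$ and can compute $V_t$ on $\Psi_v$. Its ancestors supply $V_t$ on the rest of $\Psi_t(v)$. A fixed linear combination gives $V_t(\varphi_{i_t})$, and hence $x_t$.

The set $S_k$ contains a sink, which outputs $x_k$ and receives weight 1. Other sinks output uniform play. The network uses only products, linear combinations and softmaxes, so it is regular. ∎

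The rest of this section proves (b) and (c). We state a lower bound for a communication problem, encode that problem in a game, and show that level-$k$ play solves it.

### 4.2 A Communication Problem

Fix $k$ and $P$, and let $d\to\infty$. The input consists of independent *tables* $X_{t,p}$ for $t\in[k]$ and $p\in[P]$. Each is a $d\times d$ matrix of independent $N(0,1/d)$ entries. Define
$$\xi_0=(1,\dots,1),\qquad g_{t,p}=X_{t,p}\,\xi_{t-1},\qquad \xi_t=g_{t,1}\odot\cdots\odot g_{t,P}.$$
We use a product of $P$ factors because simultaneous speakers can cheaply evaluate polynomials of lower degree (Babai et al. 2003).

Call an input *typical* if all table entries lie in $[-1,1]$, all $\|\xi_t\|\le2\sqrt d$, and all $|g_{t,p}(j)|\le4\sqrt{\ln d}$. Given $\xi_{t-1}$, the numbers $g_{t,p}(j)$ are independent $N(0,\|\xi_{t-1}\|^2/d)$ variables. By Chebyshev's inequality and induction, $\|\xi_t\|^2/d\to1$ in probability. Gaussian tail bounds then show that the input is typical with probability tending to 1.

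A *$b$-bit protocol* has $k$ rounds and $P$ speakers. In round $t$, each speaker $p$ makes an announcement $m_{t,p}$ that takes at most $2^b$ values. It is a Borel function of the announcements from earlier rounds and of all tables except $X_{t,p}$.

**Proposition 4.3.** *There is a constant $\kappa=\kappa(k,P)>0$ such that the following hold for all protocols with $b=O(d^{1+c})$.*

*(i) If each $F_p\in\mathbb R^d$ is a function of $m_{k,p}$, then $\Pr\big[\|\sum_pF_p-\xi_k\|\le1\big]\to0$.*

*(ii) Fix $p$ and $\tau>0$, and let $H=d^{o(1)}$. Suppose that $m_{k,p}$ and the tables other than $X_{k,p}$ measurably determine functions $\psi_1,\dots,\psi_d:\mathbb R\to[0,H]$ with $\sum_j\int\psi_j\le\kappa\tau d$. Then $\Pr\big[\sum_j\psi_j(g_{k,p}(j))\ge2\tau d\big]\to0$.*

Part (i) says that the last announcements cannot add up to $\xi_k$. Part (ii) says that speaker $p$ cannot locate the coordinates of $g_{k,p}$. The proof is in Appendix A.

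### 4.3 Encoding the Problem in a Game

Number the modules $1,\dots,P$. For each $t$ and $p$, choose $z_{t,p}\in\mathbb R^2$ whose coordinate $i_t$ equals 1. If $p\notin S_t$, we also require $\varphi(z_{t,p})=0$ for all $\varphi\in\Psi_t(p)$. This is possible precisely because $\varphi_{i_t}\notin\operatorname{span}\Psi_t(p)$.

Each player has the $n=2^{kP}d$ actions $(j,\sigma)\in[d]\times\{\pm1\}^{k\times P}$. Put $\chi_0=1$ and $\chi_t(\sigma)=\prod_p\sigma_{t,p}$. Let
$$K_{1,p}(j,j')=g_{1,p}(j),\qquad K_{t,p}(j,j')=d\,X_{t,p}(j,j')\quad(t\ge2).$$
The utility pair of an outcome is
$$u=\frac1\lambda\sum_{t=1}^k\gamma_t\sum_{p=1}^P\sigma_{t,p}\,K_{t,p}(j,j')\,\chi_{t-1}(\sigma')\,z_{t,p}. \tag{1}$$
In the $t$-th term, $(j,\sigma)$ denotes the action of the mover $i_t$, and $(j',\sigma')$ denotes the action of the other player. The gains $\gamma_t>0$ are chosen below. As in the ring games of Kneeland (2015), each step of reasoning settles one more component of play.

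**Lemma 4.4.** *Suppose $S_k=\emptyset$. Every network that uses $b$ bits yields a $b$-bit protocol in which $m_{k,p}$ is the message of module $p$ on the game (1), for every $p$.*

*Proof.* In round $t$, let each $p\notin S_t$ announce $m_p$, and let the other speakers announce a constant. To see that this is allowed, take $p\notin S_t$ and consider the modules $v\preceq p$. Those outside $S_{t-1}$ announced their messages in the previous round. Those in $S_{t-1}$ have potentials that vanish on $z_{t,p}$, so their potential matrices do not depend on $X_{t,p}$. Speaker $p$ can therefore evaluate their response functions in topological order and obtain $m_p$. ∎

Let $\delta=d^{-N}$ for a large constant $N$. Define
$$s_0=1,\qquad s_t=(\delta s_{t-1}^2)^P,\qquad \gamma_t=\delta s_{t-1}\quad\text{for }t<k.$$
We use two choices of the last gain. The *quiet game* has $\gamma_k=\delta s_{k-1}$. The *loud game* has $\gamma_k=\beta/s_{k-1}$ for a constant $\beta>0$. On typical inputs and for large $d$, the quiet game has utilities in $[-1,1]$, and the loud game has polynomially bounded utilities.

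We write $O^*(\delta)$ for a quantity whose entries are at most $\delta d^C$ in absolute value for large $d$, where $C$ does not depend on $N$. Only finitely many such bounds occur, so we can fix $N$ to make all of them at most $1/d$.

For a behavior $y$ and $t\ge1$, define the *signal* $\operatorname{sig}_t(y)\in\mathbb R^d$ by
$$\operatorname{sig}_t(y)(j)=d\sum_\sigma y(j,\sigma)\chi_t(\sigma).$$
By convention, $\operatorname{sig}_0(y)=\xi_0$.

**Lemma 4.5.** *Let the input be typical, and let $x_t$ be the level-$t$ behavior of player $i_t$.*

*(i) In the quiet game, for every anchor, $\operatorname{sig}_k(x_k)=s_k(\xi_k+O^*(\delta))$.*

*(ii) In the loud game with the uniform anchor, $x_k(j,\sigma)\propto\exp\big(\beta\sum_p\sigma_{k,p}\,g_{k,p}(j)+O^*(\delta)\big)$.*

*Proof.* By (1), the quantal best response of player $i$ to any behavior $y$ is
$$x(j,\sigma)\propto\prod_{t\in[k]:\,i_t=i}\exp\Big(\sum_p\alpha_{t,p}(j)\,\sigma_{t,p}+\eta_t(j)\,\chi_t(\sigma)\Big). \tag{2}$$
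Here $\alpha_{t,p}=\gamma_tX_{t,p}\operatorname{sig}_{t-1}(y)$ and $\eta_k=0$, while for $t<k$,
$$\eta_t(j)=\gamma_{t+1}\sum_pz_{t+1,p}(i)\;\mathbb E_{(j',\sigma')\sim y}\big[\sigma'_{t+1,p}K_{t+1,p}(j',j)\big].$$
If $i\ne i_1$, the first term of (1) does not depend on $i$'s action, so it drops out. For every $y$ we have $\alpha_{t,p}=O(d\gamma_t)$ and $\eta_t=O(d\gamma_{t+1})$.

Under (2), the rows of $\sigma$ are independent given $j$. Using $e^{\eta\chi}=(1+\chi\tanh\eta)\cosh\eta$, we get for $i_t=i$ that
$$\mathbb E_x[\chi_t\mid j]=\frac{T+\tanh\eta_t(j)}{1+T\tanh\eta_t(j)},\qquad T=\prod_p\tanh\alpha_{t,p}(j). \tag{3}$$

Call step $t$ *calm* if three conditions hold in the response to $x_{t-1}$: $\gamma_t=\delta s_{t-1}$; all coefficients in (2) are $O^*(\delta)$; and $\eta_t=s_t\,O^*(\delta)$. We claim that if steps $1,\dots,t$ are calm, then
$$\operatorname{sig}_t(x_t)=s_t(\xi_t+O^*(\delta)). \tag{4}$$
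This holds for $t=0$. If it holds for $t-1$, then $\alpha_{t,p}=\delta s_{t-1}^2(g_{t,p}+O^*(\delta))$. Since $\tanh\alpha=\alpha(1+O(\alpha^2))$, it follows that $T=s_t(\xi_t(j)+O^*(\delta))$. Because all coefficients are $O^*(\delta)$, the marginal probability of $j$ is $(1+O^*(\delta))/d$. Substituting into (3) proves (4).

In the quiet game, every gain is at most $\delta$, and $\gamma_{t+1}=\delta s_t$ for $t<k$. So every step is calm for every anchor, which proves (i).

For (ii), call a behavior *$t$-blank* if it is invariant under flipping any one sign $\sigma_{t',p}$ with $t'>t$. In a response to a $(t-1)$-blank behavior, $\alpha_{t',p}=0$ for $t'>t$ and $\eta_{t'}=0$ for $t'\ge t$. Such a response is therefore $t$-blank. Uniform play is 0-blank, so each $x_t$ is $t$-blank.

The only coefficients involving $\gamma_k$ are $\alpha_{k,p}$ and $\eta_{k-1}$. At each step $t<k$ these vanish, as does $\eta_t$. So those steps are calm, and (4) holds for $k-1$. At step $k$, this gives $\alpha_{k,p}=\beta g_{k,p}+O^*(\delta)$. The coefficient $\eta_{k-1}$ does not appear in player 1's response, and all remaining coefficients are $O^*(\delta)$. ∎

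### 4.4 No Network Exceeds Its Depth

*Proof of Theorem 4.2(b).* Suppose that a regular network equals a level-$k$ model on games with utilities in $[-1,1]$. Use Lemma 3.3 to round it with $\ell_1$ error at most $s_k/(2d)$, which is an inverse polynomial in $n$. Apply Lemma 4.4 to the rounded network and the quiet game.

Set $F_p=w_p\operatorname{sig}_k(m_p)/s_k$ for sinks, and $F_p=0$ for other modules. The map $\operatorname{sig}_k$ is linear and satisfies $\|\operatorname{sig}_k(y)\|\le d\|y\|_1$. By Lemma 4.5(i), every typical input has
$$\Big\|\sum_pF_p-\xi_k\Big\|\le\tfrac12+d^{-1/2}\le1.$$
This contradicts Proposition 4.3(i). ∎

*Proof of Theorem 4.2(c).* Put $\tau=\varepsilon/(7P)$ and $\beta=2\ln(1/\tau)/(\kappa\tau)$. Let $\mathcal D_n$ be the law of the loud game conditioned on a typical input. This conditioning changes probabilities by $o(1)$, so we may work without it. By Lemma 3.3, it suffices to prove $\mathrm{TV}\ge1-6P\tau$, with probability tending to 1, for networks that use $O(n^{1+c})$ bits.

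Write $q=q^k(G)$ and
$$\tilde q(j,\sigma)=\frac1n\exp\Big(\beta\sum_p\sigma_{k,p}\,g_{k,p}(j)-\frac{P\beta^2}2\Big).$$
The total mass of $\tilde q$ is $\frac1d\sum_j\prod_pe^{-\beta^2/2}\cosh(\beta g_{k,p}(j))$. This tends to 1 in probability, by Chebyshev's inequality given $\xi_{k-1}$. With Lemma 4.5(ii), it follows that with probability tending to 1,
$$\sum\tilde q\le2,\qquad q\le2\tilde q,\qquad n\tilde q\le H_0:=e^{4\beta P\sqrt{\ln d}}.$$

Fix a sink $p$ with output $m$. We bound $\sum\min\{m,q\}$ on this event. Actions with $m<\tau\tilde q$ contribute at most $2\tau$, and so do actions with $\tilde q<\tau m$. Every other action satisfies
$$\tau m\le\tilde q\le m/\tau\qquad\text{and}\qquad m\le H_0/(\tau n). \tag{5}$$

For a real number $\zeta$, let $\psi_j(\zeta)=d\sum_\sigma m(j,\sigma)$, where the sum is over those $\sigma$ for which $(j,\sigma)$ would satisfy (5) if $g_{k,p}(j)$ were replaced by $\zeta$ in $\tilde q$. These functions are determined by $m$ and the tables other than $X_{k,p}$. They are bounded by $H_0/\tau=d^{o(1)}$. For each action, (5) confines $\zeta$ to an interval of length $2\ln(1/\tau)/\beta=\kappa\tau$. Hence $\sum_j\int\psi_j\le\kappa\tau d$.

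The actions satisfying (5) contribute at most $\frac1d\sum_j\psi_j(g_{k,p}(j))$. By Lemma 4.4 and Proposition 4.3(ii), this is at most $2\tau$ with probability tending to 1. So, with probability tending to 1, every sink has $\sum\min\{m_p,q\}\le6\tau$. Finally, $\min\{f,q\}\le\sum_{p\text{ sink}}\min\{m_p,q\}$ pointwise, which gives $\mathrm{TV}(f,q)\ge1-6P\tau$. ∎

## 5 Consequences for Behavioral Models

### 5.1 Layered Networks

An architecture has *$L$ layers* if its modules can be assigned to layers $1,\dots,L$ so that every edge leads to a higher layer. A layer may contain any finite number of modules.

**Theorem 5.1.** *Among $L$-layer architectures of elementary modules:*

*(a) the largest strategic depth is $\lfloor(3L-1)/2\rfloor$;*

*(b) if every module above the first layer has potential $\varphi_1$ or $\varphi_2$, the largest strategic depth is $L$.*

*Proof.* Say that a module has *type $i$* if its potential is a multiple of $\varphi_i$.

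(a) Suppose level $k$ is reached, and let $\ell_t$ be the lowest layer that meets $S_t$. Call step $t$ *free* if $\ell_t=\ell_{t-1}$. In that case, a module of $S_t$ in layer $\ell_t$ has no proper ancestor in $S_{t-1}$, so it has type $i_t$. Consequently, if $v$ has type $i_t$ and lies in layer $\ell_t$ or $\ell_t+1$, then $\Psi_{t+1}(v)$ contains only multiples of $\varphi_{i_t}$, and $v\notin S_{t+1}$.

Thus the step after a free step $t$ is not free. Moreover, $\ell_{t+2}\ge\ell_t+2$ when $t+2\le k$. Otherwise step $t+2$ would be free, and layer $\ell_t+1$ would contain a module of type $i_{t+2}=i_t$ in $S_{t+2}\subseteq S_{t+1}$.

Split the steps, from left to right, into single non-free steps and triples that start with a free step. A single step gains at least one layer, and a full triple gains at least two. A final incomplete triple is either one step, or two steps that gain at least one layer. Hence $L-1\ge\frac23k-\frac23$, that is, $k\le(3L-1)/2$.

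To attain the bound, let $k=\lfloor(3L-1)/2\rfloor$ and take a chain $v_1,\dots,v_L$. Give $v_{2s+1}$ the potential $\varphi_{i_{3s+1}}$, and give even-numbered modules $\varphi_1+\varphi_2$. Adjacent potentials span all potentials. So $v_{2s+1}\in S_{3s+1}$ implies $v_{2s+2}\in S_{3s+2}$, and then $v_{2s+3}\in S_{3s+3}$. The potential of $v_{2s+3}$ then puts it in $S_{3s+4}$. Since $v_1\in S_1$, we get $v_L\in S_k$.

(b) We show by induction that each module of $S_t$ lies above layer $t$, or lies in layer $t$ and has type $i_t$. This is clear for $t=1$. If $v\in S_{t+1}$, then some $v'\preceq v$ in $S_t$ is not of type $i_t$, and so lies above layer $t$. Thus $v$ lies in layer $t+1$ or higher. If it lies in layer $t+1$, then $v=v'$, and its potential must be $\varphi_{i_{t+1}}$. So the depth is at most $L$. The chain with potentials $\varphi_{i_1},\dots,\varphi_{i_L}$ attains it. ∎

ElementaryNet followed by $K$ levels of QCH falls under (b) with $L=K+1$. (A module whose behavior is both passed on and included in the prediction is represented by two copies, one of them a sink.) We may therefore replace each quantal response with any regular function of the responding player's utilities and the lower layers' messages. Whatever potentials the first layer learns, the resulting model is never a level-$(K+2)$ model. The offset of one level is unavoidable, because $q^1$ is itself elementary.

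Theorems 4.2(b) and 5.1 also show that no regular network of elementary modules represents logit quantal response equilibrium.

### 5.2 Cognitive Hierarchy

**Corollary 5.2.** *Suppose an architecture does not reach level $k$. Consider QCH with the uniform anchor and $D(0),\dots,D(k)>0$. Then Theorem 4.2(c) holds with $q^k$ replaced by the level-$k$ behavior of QCH. It also holds for the full QCH prediction, with $1-\varepsilon$ replaced by $D(k)-\varepsilon$.*

*Proof.* The induction in Lemma 4.5 shows that both players' level-$t$ behaviors are $t$-blank, since blankness is preserved by mixtures. For $t\ge2$, levels below $t-1$ therefore contribute nothing to $\operatorname{sig}_{t-1}$. So the mixture faced by level $t$ has signal $D_t\operatorname{sig}_{t-1}(x_{t-1})$, where $D_t=D(t-1)/\sum_{t'<t}D(t')$. For $t=1$ this holds with $D_1=1$.

Redefine $s_t=(D_t\delta s_{t-1}^2)^P$ and $\gamma_k=\beta/(D_ks_{k-1})$. The proofs of Lemma 4.5(ii) and Theorem 4.2(c) then apply unchanged. In the full prediction, the other levels add at most $1-D(k)$ to the sum of minima. ∎

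### 5.3 The Role of Large Utilities

Exact representation already fails with bounded utilities. The approximation gap, however, needs utilities (equivalently, precision) that grow with the game.

**Proposition 5.3.** *Fix $k$, $\lambda$ and $\varepsilon>0$. The two-module chain with potentials $\varphi_2,\varphi_1$ has a network that uses $O(n\log n)$ bits and is within total variation $\varepsilon$ of $q^k$ on all $n\times n$ games with utilities in $[-1,1]$.*

The proof, a low-rank approximation in the style of Frieze and Kannan (1999), is in Appendix B.

## 6 Conclusions and Discussion

The line between non-strategic and strategic behavior is the first of infinitely many. For networks that see a game through linear potentials, every level of reasoning is separated from the next, and an architecture's position can be computed from its graph and potentials alone. A modeler can therefore make every response function flexible and still certify a depth of reasoning. The certificate must account for the potentials, since social potentials such as welfare can add a level for every two layers.

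Three directions remain open. First, our impossibility results concern models defined on games of all sizes, and their proofs use large games. On a $3\times3$ game, a few features per action can carry a whole matrix. Guarantees at laboratory scale will need tighter limits on messages.

Second, the hierarchy holds for messages of $n^{1+c}$ bits and collapses when messages can carry $n^2$ numbers. We do not know where the threshold lies. We also have not treated general nonlinear potentials or more than two players.

Third, the theorem suggests an experiment: fit flexible networks of increasing certified depth, and see where predictive performance stops improving. Such a comparison would not assume that people respond according to the logit rule.

## Appendix A. Additional Proofs: The Communication Bound

We prove Proposition 4.3 by eliminating rounds one at a time. After round $t$, we keep many values of the first $t$ rounds' tables. Their vectors $\xi_t$ will be far from linearly dependent, and their announcements will reveal little about the remaining tables.

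### A.1 Spread Sequences

A sequence $\xi^1,\dots,\xi^M\in\mathbb R^d$ is *$\kappa$-spread* if each vector has distance at least $\kappa\sqrt d$ from the span of its predecessors. Let $X$ be a random table. Decomposing $\xi^a$ along this span and its orthogonal complement shows that, given $X\xi^1,\dots,X\xi^{a-1}$,
$$X\xi^a=\mu+\rho Z. \tag{6}$$
Here $\mu$ is determined by the conditioning, $\rho\ge\kappa$ depends only on the sequence, and $Z$ is a standard Gaussian vector.

Now take independent tables $X_p^1,\dots,X_p^r$ for each $p\in[P]$. The *children* of $a$ are the $R=r^P$ vectors
$$\xi^{a,\omega}=X_1^{\omega_1}\xi^a\odot\cdots\odot X_P^{\omega_P}\xi^a,\qquad\omega\in[r]^P.$$
Let $W_a$ be the span of the children of $1,\dots,a-1$, and put $\kappa'=(\kappa/3)^P/8$. Call $a$ *fertile* if $\sum_\omega w_\omega\xi^{a,\omega}$ has distance at least $\kappa'\sqrt d$ from $W_a$ for every unit vector $w\in\mathbb R^R$.

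The children of the fertile indices, listed parent by parent, are $\kappa'$-spread. Indeed, a child minus a combination of its siblings has a coefficient vector of norm at least 1.

**Lemma A.1.** *There is $c_0=c_0(P)>0$ such that the following holds for fixed $\kappa>0$ and all large $d$. Suppose $\xi^1,\dots,\xi^M$ is $\kappa$-spread and $MR\le\sqrt d$. Then the probability that all children have norm at most $2\sqrt d$ but at most $M/2$ indices are fertile is at most $e^{-c_0Md}$.*

*Proof.* Let $B_a$ be the event that the children of $a$ have norm at most $2\sqrt d$ but $a$ is not fertile. Condition on the images of $\xi^1,\dots,\xi^{a-1}$ under all the tables. This determines $W_a$ and $B_1,\dots,B_{a-1}$.

Fix a unit vector $w$ and a point $h\in W_a$. By (6), the coordinates $Q_j$ of $Q=\sum_\omega w_\omega\xi^{a,\omega}-h$ are independent. Each is a multilinear polynomial of degree $P$ in standard Gaussians, with top-degree coefficients $\rho^Pw_\omega$. Hence $\mathbb EQ_j^2\ge\kappa^{2P}$.

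Such polynomials satisfy Bonami's inequality $\mathbb EQ_j^4\le9^P(\mathbb EQ_j^2)^2$ (O'Donnell 2014, Section 9.1). The Paley–Zygmund inequality then gives
$$\Pr\big[|Q_j|\ge\kappa^P/2\big]\ge\pi_0:=9^{-P}/2.$$
By Hoeffding's inequality, at least $\pi_0d/2$ coordinates are this large, except with probability $e^{-\pi_0^2d/2}$. When they are, $\|Q\|\ge2\kappa'\sqrt d$.

Let $w$ range over a $(1/d)$-net of the unit sphere, and let $h$ range over a 1-net of the ball of radius $d$ in $W_a$. The nets can be chosen to give at most $(3d)^{MR}$ pairs. On $B_a$, the map $w\mapsto\sum_\omega w_\omega\xi^{a,\omega}$ has norm at most $2\sqrt{Rd}\le d$. Take a unit vector $w$ witnessing infertility, and let $h$ be the projection of its image onto $W_a$, so that $\|h\|\le d$. The nearest net pair then has $\|Q\|<\kappa'\sqrt d+2\le2\kappa'\sqrt d$. So the conditional probability of $B_a$ is at most
$$(3d)^{\sqrt d}\,e^{-\pi_0^2d/2}\le e^{-\pi_0^2d/4}.$$
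It follows that at least $M/2$ of the events $B_a$ occur with probability at most $2^Me^{-\pi_0^2Md/8}$. Take $c_0=\pi_0^2/10$. ∎

### A.2 Eliminating Rounds

Fix a protocol with $1\le b=O(d^{1+c})$. Let $\Omega$ be a set of typical inputs whose probability is at least a positive constant. Define
$$\nu_t=(4P)^{-t},\qquad r_t=\lceil d^{\nu_t}\rceil,\qquad\kappa_0=1,\qquad\kappa_t=(\kappa_{t-1}/3)^P/8.$$

A *$t$-prefix* $\mathbf x$ specifies the tables of rounds $1,\dots,t$, and a *$t$-suffix* $\mathbf y$ specifies the remaining tables. A *$t$-family* consists of $t$-prefixes $\mathbf x^1,\dots,\mathbf x^M$ and a set $E$ of $t$-suffixes such that:

1. $(\mathbf x^a,\mathbf y)\in\Omega$ for all $a$ and all $\mathbf y\in E$;
2. for each $a$, the announcements of rounds $1,\dots,t$ on $(\mathbf x^a,\mathbf y)$ are the same for all $\mathbf y\in E$; and
3. $\xi_t(\mathbf x^1),\dots,\xi_t(\mathbf x^M)$ is $\kappa_t$-spread.

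A *box* in a $t$-family is a collection of $2^P$ of its prefixes, indexed by $\omega\in\{1,2\}^P$, with two properties. They share the tables and announcements of all rounds before $t$, and their table $X_{t,p}$ depends only on $\omega_p$.

**Lemma A.2.** *For large $d$ and each $0\le t\le k$, there is a $t$-family with*
$$1\le M\le\prod_{s=1}^tr_s^P,\qquad\Pr[E]\ge e^{-\theta_tMd},\qquad\theta_t=O(d^{-\nu_t/2}).$$
*If $t\ge1$, it contains a box.*

*Proof.* For $t=0$, take the empty prefix, $E=\Omega$ and $\theta_0=O(1/d)$. Now suppose we have a $(t-1)$-family, and write $\theta=\theta_{t-1}$, $r=r_t$ and $R=r^P$. Since $\sum_{s\ge1}P\nu_s\le1/3$, we have $MR\le\sqrt d$ for large $d$. Also, $\theta R=O(d^{-\nu_{t-1}/4})\to0$.

*Copying the tables.* Draw $r$ independent copies $X_p^1,\dots,X_p^r$ of each table $X_{t,p}$, and one $t$-suffix $\mathbf y$. Write $X^\omega=(X_1^{\omega_1},\dots,X_P^{\omega_P})$. Then
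$$\Pr\big[(X^\omega,\mathbf y)\in E\text{ for all }\omega\in[r]^P\big]\ge\Pr[E]^R\ge e^{-\theta RMd}. \tag{7}$$
To see the first inequality, copy one table at a time. By Jensen's inequality, an event of probability $\pi$ holds for all of $r$ independent copies of one variable with probability at least $\pi^r$.

On the event in (7), every child of every $\xi_{t-1}(\mathbf x^a)$ has norm at most $2\sqrt d$, because it is the vector $\xi_t$ of a typical input. By Lemma A.1, the probability that this event holds and more than $M/2$ indices are fertile is at least
$$e^{-\theta RMd}-e^{-c_0Md}\ge\tfrac12e^{-\theta RMd}.$$
Fertility depends only on the copies. So we can fix the copies so that more than $M/2$ indices are fertile, and the set $E^\circ$ of suffixes $\mathbf y$ satisfying the event in (7) has probability at least $\frac12e^{-\theta RMd}$.

*Fixing the announcements.* For $\mathbf y\in E^\circ$, the announcements before round $t$ on $(\mathbf x^a,X^\omega,\mathbf y)$ depend only on $a$. Speaker $p$'s announcement in round $t$ therefore does not depend on $\omega_p$. So, for a given $\mathbf y$, all round-$t$ announcements over all $a$ and $\omega$ are specified by a list of $PMR/r$ announcements. Let $E'\subseteq E^\circ$ be the set on which this list takes its most likely value. Then
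$$\Pr[E']\ge\tfrac12e^{-\theta RMd}\,2^{-bPMR/r}\ge\exp\Big(-\Big(\theta+\frac{2Pb}{rd}\Big)RMd\Big).$$

The new family consists of $E'$ and the prefixes $(\mathbf x^a,X^\omega)$ with $a$ fertile and $\omega\in[r]^P$. Conditions 1–3 hold by construction. Its size $M'$ satisfies $RM/2\le M'\le RM$, so we may take
$$\theta_t=2\theta+\frac{4Pb}{rd}=O(d^{-\nu_{t-1}/2})+O(d^{c-\nu_t})=O(d^{-\nu_t/2}).$$
The last step uses $c=\nu_k/2\le\nu_t/2$. Since $r\ge2$, any one fertile index supplies a box. ∎

### A.3 Proof of Proposition 4.3

Take $\kappa=\kappa_{k-1}$. In either part, suppose that the stated event has probability bounded away from zero along a sequence of values of $d$. Let $\Omega$ be its intersection with the typical inputs, and apply Lemma A.2.

(i) Take a box $(\mathbf x^\omega)$ in the $k$-family. Its members are complete inputs in $\Omega$. On this box, $m_{k,p}$ does not depend on $\omega_p$, so the alternating sum of each $F_p$ vanishes. Hence
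$$\Big\|\sum_{\omega\in\{1,2\}^P}(-1)^{\omega_1+\dots+\omega_P}\,\xi_k(\mathbf x^\omega)\Big\|\le2^P.$$
The last of these vectors in the family's order is then within $2^P$ of the span of its predecessors. For large $d$, this contradicts condition 3.

(ii) Take the $(k-1)$-family, and write $\xi^a=\xi_{k-1}(\mathbf x^a)$. Fix the tables $X_{k,p'}$ for $p'\ne p$ so that the corresponding section $E'$ of $E$, a set of values of $X_{k,p}$, has probability at least $e^{-\theta_{k-1}Md}$.

By condition 2, for each $a$ the announcement $m_{k,p}$ is constant on $E'$. So are the functions it determines, which we call $\psi_j^a$. Every $X\in E'$ thus satisfies
$$\sum_j\psi^a_j\big((X\xi^a)_j\big)\ge2\tau d\qquad\text{for }a=1,\dots,M. \tag{8}$$

Now let $X$ be a random table, and condition on $X\xi^1,\dots,X\xi^{a-1}$. By (6), the coordinates of $X\xi^a$ are independent, with densities at most $1/\kappa$. The $a$-th sum in (8) therefore has conditional mean at most $\tau d$. By Hoeffding's inequality, it reaches $2\tau d$ with conditional probability at most $e^{-2\tau^2d/H^2}$. Multiplying over $a$ gives
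$$e^{-\theta_{k-1}Md}\le\Pr[E']\le e^{-2\tau^2Md/H^2}.$$
This is impossible for large $d$, because $\theta_{k-1}H^2\to0$. ∎

## Appendix B. Additional Proofs: Approximation with Bounded Utilities

*Proof of Proposition 5.3.* Let $\rho$ be a large constant integer. The matrix $U^2$ has Frobenius norm at most $n$, so its best rank-$\rho$ approximation has operator-norm error at most $n/\sqrt\rho$. Rounding the factors gives a matrix $U'$ with error at most $2n/\sqrt\rho$, described by $O(\rho n\log n)$ bits. The first module sends $U'$.

The second module runs the level-$k$ recursion with $U'$ in place of $U^2$, clipping expected utilities to $[-1,1]$. Every behavior of player 1 in this run has entries at most $e^{2\lambda}/n$, and hence Euclidean norm at most $e^\lambda/\sqrt n$. Each use of $U'$ therefore changes the vector of expected utilities by at most $2e^\lambda\sqrt{n/\rho}$ in Euclidean norm.

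On $[-1,1]^n$, the derivative of $y\mapsto\operatorname{softmax}(\lambda y)$ in a direction $\Delta$ has $\ell_1$ norm at most $2\lambda\min\{\|\Delta\|_\infty,\,e^{2\lambda}\|\Delta\|/\sqrt n\}$. So each step multiplies the existing $\ell_1$ error by at most $2\lambda$ and adds at most $4\lambda e^{3\lambda}/\sqrt\rho$. For $\rho$ large in terms of $k$, $\lambda$ and $\varepsilon$, the final $\ell_1$ error is at most $\varepsilon$, so the total variation error is at most $\varepsilon/2$. Rounding the output to $O(n\log n)$ bits adds at most $\varepsilon/2$. ∎
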